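\documentclass[12pt,leqno]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OO}{\operatorname{O}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\mid}{\,|\,}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

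\begin{document}

\begin{center}
 {\bfseries\Large
  A short proof of the simultaneous limit theorems for aggregated
  randomized INAR(1) processes with infinite mean}

\vskip0.4cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the conditionally centered partial sums, on time scale $n$, of $N$ independent
stationary INAR(1) processes with Poisson innovations. The thinning parameters are random, with
density $\psi(x)(1-x)^\beta$, $x\in(0,1)$, where $\beta\in(-1,0]$ and
$\lim_{x\uparrow1}\psi(x)\in(0,\infty)$. Barczy, Ned\'enyi and Pap proved that, after scaling,
these sums converge to a line with a random slope if $N$ grows fast enough with $n$.
We prove both of their limit theorems by one short argument: a second moment bound replaces
each process by its initial value, and a sum of independent centered mixed Poisson variables
remains. The argument gives functional convergence, and it needs only the weaker growth conditions
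$N^{1/(1+\beta)}/n\to\infty$ for $\beta\in(-1,0)$ and $\log N/\log n\to\infty$ for $\beta=0$.
We also show that, when $N\to\infty$, these conditions are necessary for the given scalings
and limits.
\end{abstract}

\section{Introduction and main results}\label{Sec_intro}

Sums of independent autoregressive processes with random coefficients have served as a model of
long memory since the work of Robinson \cite{Rob} and Granger \cite{Gra}. For AR(1) processes,
Pilipauskait{\.e} and Surgailis \cite{PilSur} found the limits that arise when one sums over both
$N$ copies and $n$ time points, and Pilipauskait{\.e} et al.\ \cite{PilSkoSur} treated innovations
with infinite variance. For integer-valued autoregressive processes of order 1 (INAR(1) processes)
with Poisson innovations, Barczy, Ned\'enyi and Pap obtained iterated limits in \cite{BNP17} and
two simultaneous limit theorems in \cite{BNP21}. The purpose of this note is to give a short and
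self-contained proof of the latter two theorems.

We write $\NN$, $\ZZ_+$ and $\RR_+$ for the positive integers, the non-negative integers and the
non-negative reals, and $x\wedge y:=\min(x,y)$. The relation $f\sim g$ means $f/g\to1$.
The arrow $\distr$ denotes convergence in distribution. For processes it refers to the space
$D(\RR_+,\RR)$ of c\`adl\`ag functions with the Skorokhod $J_1$ topology. Our limit processes are
continuous, so this includes the convergence of all finite dimensional distributions.

The model is that of \cite{BNP21}. Fix $\lambda\in(0,\infty)$ and $\beta\in(-1,0]$, and let
$\alpha$ be a random variable with density
\begin{equation}\label{density}
 \psi(x)(1-x)^\beta,\quad x\in(0,1),\qquad\text{where}\qquad
 \lim_{x\uparrow1}\psi(x)=\psi_1\in(0,\infty).
\end{equation}
Put
\[
 \mu:=\frac{\lambda}{1-\alpha}.
\]
Given $\alpha$, let $X_0$, $\vare_k$, $\xi_{k,i}$, $k,i\in\NN$, be independent, where $X_0$ is
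Poisson with mean $\mu$, each $\vare_k$ is Poisson with mean $\lambda$, and each $\xi_{k,i}$ is
Bernoulli with mean $\alpha$. The stationary randomized INAR(1) process is
\[
 X_k=\sum_{i=1}^{X_{k-1}}\xi_{k,i}+\vare_k,\qquad k\in\NN.
\]
Its conditional mean given $\alpha$ is $\mu$, and $\EE(\mu)=\infty$ because $\beta\leq0$.
Take independent copies $\bigl(\alpha^{(j)},(X^{(j)}_k)_{k\in\ZZ_+}\bigr)$, $j\in\NN$, of
$\bigl(\alpha,(X_k)_{k\in\ZZ_+}\bigr)$, and set
\[
 S^{(N,n)}_t:=\sum_{j=1}^N\sum_{k=1}^{\lfloor nt\rfloor}
   \Bigl(X^{(j)}_k-\frac{\lambda}{1-\alpha^{(j)}}\Bigr),\qquad t\in\RR_+,\quad N,n\in\NN.
\]
Throughout, $(N_n)_{n\in\NN}$ is a sequence of positive integers.

\begin{Thm}\label{Thm_stable}
Let $\beta\in(-1,0)$ and $N_n^{\frac1{1+\beta}}n^{-1}\to\infty$. Then
\[
 n^{-1}N_n^{-\frac1{2(1+\beta)}}\,S^{(N_n,n)}\distr(Vt)_{t\in\RR_+}\qquad\text{as $n\to\infty$,}
\]
where $V$ is the symmetric $2(1+\beta)$-stable random variable given by
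\[
 \EE(\ee^{\ii\theta V})=\ee^{-K_\beta|\theta|^{2(1+\beta)}},\quad\theta\in\RR,\qquad
 K_\beta:=\psi_1\Bigl(\frac\lambda2\Bigr)^{1+\beta}\frac{\Gamma(-\beta)}{1+\beta}.
\]
\end{Thm}

\begin{Thm}\label{Thm_normal}
Let $\beta=0$ and $\log N_n/\log n\to\infty$. Then
\[
 n^{-1}(N_n\log N_n)^{-\frac12}\,S^{(N_n,n)}\distr(Wt)_{t\in\RR_+}\qquad\text{as $n\to\infty$,}
\]
where $W$ is normally distributed with mean $0$ and variance $\lambda\psi_1$.
\end{Thm}

Theorems 1.1 and 1.2 of Barczy et al.\ \cite{BNP21} state these limits for finite dimensional
distributions, assuming $N_n^{\frac{-\beta}{1+\beta}}n^{-1}\to\infty$ and
$(\log N_n)^2n^{-1}\to\infty$, respectively. They are contained in the theorems above, since
$N_n^{\frac1{1+\beta}}\geq N_n^{\frac{-\beta}{1+\beta}}$ and $\log n\leq\sqrt n$.

The proofs in \cite{BNP21}, which are the only earlier ones known to us, start from the joint
generating function of $(X_0,\ldots,X_k)$. It leads to a formula for the multivariate
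characteristic functions of $S^{(N,n)}$. The multiple sums in this formula are expanded, and the
three hypotheses of a lemma on convergence of integrals are verified, separately for $\beta<0$ and
for $\beta=0$.

Our proof uses none of these steps. It rests on the observation that, although $X_k$ has infinite
mean, the increment $X_k-X_0$ is square integrable:
\[
 \EE\bigl((X_k-X_0)^2\bigr)\leq2L(\lambda k),\qquad\text{where}\qquad L(y):=\EE(\mu\wedge y).
\]
This allows us to replace every $X^{(j)}_k$ by $X^{(j)}_0$, which removes time from the problem.
What remains is a one-dimensional sum of independent, identically distributed variables. Its
characteristic function is expressed by the Laplace transform of the same function $L$, and one
application of dominated convergence gives both the stable and the normal limit.

The replacement loses nothing in the range of $N_n$, as the following complement shows. It plays
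no part in the proof of the theorems.

\begin{Pro}\label{Pro_sharp}
Suppose that $N_n\to\infty$ as $n\to\infty$.
\begin{itemize}
\item[\rm(i)] If $\beta\in(-1,0)$ and $n^{-1}N_n^{-\frac1{2(1+\beta)}}S_1^{(N_n,n)}\distr V$,
 then $N_n^{\frac1{1+\beta}}n^{-1}\to\infty$.
\item[\rm(ii)] If $\beta=0$ and $n^{-1}(N_n\log N_n)^{-\frac12}S_1^{(N_n,n)}\distr W$,
 then $\log N_n/\log n\to\infty$.
\end{itemize}
\end{Pro}

Two remarks relate the growth conditions and the method to earlier work.

\begin{Rem}
Barczy et al.\ \cite[Remark 1.4]{BNP21} suggested that a new technique might weaken their
conditions to $N_n^{\frac1{1+\beta}}n^{-1}\to\infty$, the condition known for AR(1) processes from
\cite[Theorem 2.2]{PilSur} and \cite[Theorem 2.2]{PilSkoSur}. Theorem \ref{Thm_stable} confirms
this for $\beta\in(-1,0)$. For $\beta=0$ it is not possible with an unchanged scaling, since
Proposition \ref{Pro_sharp} excludes, for example, $N_n=n^2$. In this case the AR(1) theorem of
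\cite{PilSur} has $\log(N_n/n)$ in place of $\log N_n$, and the two are asymptotically equal
exactly under the condition of Theorem \ref{Thm_normal}. We do not treat that other scaling, nor
the case $\beta>0$.
\proofend
\end{Rem}

\begin{Rem}
It is known that the aggregate of AR(1) processes with $\beta\leq0$, observed at finitely many
fixed times, becomes constant in time as $N\to\infty$; see Puplinskait{\.e} and Surgailis
\cite[Proposition 2.3]{PupSur} and Pilipauskait{\.e} and Surgailis
\cite[proof of Theorem 2.1]{PilSur}. The same phenomenon underlies the iterated limits for INAR(1)
processes in Barczy et al.\ \cite[Theorems 4.8 and 4.9]{BNP17}, where the laws of $V$ and $W$
already appear. Step 2 below quantifies it on a growing time interval. Step 3 is the classical
argument for the Abelian half of Karamata's theorem on Laplace transforms, carried out with a
complex variable; compare Feller \cite[Section XIII.5]{Fel} and Bingham et al.\
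\cite[Corollary 8.1.7]{BGT}. None of these results is assumed in our proofs.
\proofend
\end{Rem}

In Section \ref{Sec_proofs} we prove the two theorems together, and then Proposition
\ref{Pro_sharp}. The only properties of the process that we need are its conditional marginal
distribution and its conditional covariances. These are standard, and Appendix \ref{App} derives
them in a few lines.

\section{Proofs}\label{Sec_proofs}

In all three statements $N_n\to\infty$, and we consider only those $n$ for which $N_n\geq2$. Put
\[
 b_n:=\begin{cases}N_n^{\frac1{2(1+\beta)}}&\text{if $\beta<0$,}\\[1mm]
                   (N_n\log N_n)^{\frac12}&\text{if $\beta=0$,}\end{cases}
 \qquad\qquad
 \kappa:=\begin{cases}\dfrac{\psi_1\lambda^{1+\beta}}{(-\beta)(1+\beta)}&\text{if $\beta<0$,}\\[3mm]
                   \lambda\psi_1&\text{if $\beta=0$,}\end{cases}
\]
and $K_0:=\lambda\psi_1/2$. In both cases $K_\beta=2^{-(1+\beta)}\kappa\,\Gamma(1-\beta)$, and the
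limiting slope has characteristic function $\exp\{-K_\beta|\theta|^{2(1+\beta)}\}$.

\medskip

\noindent{\bf Proof of Theorems \ref{Thm_stable} and \ref{Thm_normal}.}
\emph{Step 1: the function $L$.} By \eqref{density},
\begin{equation}\label{tail}
 \PP(\mu>y)=\int_{1-\lambda/y}^1\psi(x)(1-x)^\beta\,\dd x
 \sim\frac{\psi_1}{1+\beta}\Bigl(\frac\lambda y\Bigr)^{1+\beta}\qquad\text{as $y\to\infty$.}
\end{equation}
Since $L(y)=\int_0^y\PP(\mu>u)\,\dd u$, integration gives $L(y)\sim\kappa y^{-\beta}$ if
$\beta<0$, and $L(y)\sim\kappa\log y$ if $\beta=0$. In these two cases $N_nb_n^{-2}$ equals
$b_n^{2\beta}$ and $1/\log N_n$, respectively. Hence, using only $N_n\to\infty$, we get
\begin{equation}\label{hn}
 h_n(x):=N_n\EE\Bigl(\frac{\mu}{b_n^2}\wedge x\Bigr)=N_nb_n^{-2}L(b_n^2x)\to\kappa x^{-\beta},
 \qquad x>0.
\end{equation}
The growth conditions of the theorems are needed only for
\begin{equation}\label{growth}
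 N_nb_n^{-2}L(\lambda nT)\to0,\qquad T>0.
\end{equation}
This holds because the left-hand side is asymptotically equal to
$\kappa(\lambda Tn/b_n^2)^{-\beta}$ if $\beta<0$, and to $\kappa\log n/\log N_n$ if $\beta=0$.

\smallskip

\emph{Step 2: replacing $X_k$ by $X_0$.} By Lemma \ref{Lem_INAR} and the inequality
$1-\alpha^k\leq1\wedge(k(1-\alpha))$,
\[
 \EE(X_k-X_0\mid\alpha)=0,\qquad
 \EE\bigl((X_k-X_0)^2\mid\alpha\bigr)=2\mu(1-\alpha^k)\leq2\bigl(\mu\wedge(\lambda k)\bigr).
\]
So the independent variables $X^{(j)}_k-X^{(j)}_0$, $j\in\NN$, have mean zero and variance at most
$2L(\lambda k)$. Therefore the variables
\[
 Z_{n,k}:=\frac1{b_n}\sum_{j=1}^{N_n}\Bigl(X^{(j)}_k-\frac{\lambda}{1-\alpha^{(j)}}\Bigr),
 \qquad k\in\ZZ_+,
\]
satisfy $\EE\bigl((Z_{n,k}-Z_{n,0})^2\bigr)\leq2N_nb_n^{-2}L(\lambda k)$. Since
$S^{(N_n,n)}_t=b_n\sum_{k=1}^{\lfloor nt\rfloor}Z_{n,k}$, for every $T>0$ we have
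\begin{equation}\label{sup}
 \sup_{t\in[0,T]}\biggl|\frac{S^{(N_n,n)}_t}{nb_n}-Z_{n,0}\,t\biggr|
 \leq\frac1n\sum_{k=1}^{\lfloor nT\rfloor}|Z_{n,k}-Z_{n,0}|+\frac{|Z_{n,0}|}n.
\end{equation}
As $L$ is non-decreasing, the first term on the right has expectation at most
$T\bigl(2N_nb_n^{-2}L(\lambda nT)\bigr)^{1/2}$, which tends to $0$ by \eqref{growth}.

\smallskip

\emph{Step 3: the limit of $Z_{n,0}$.} Fix $\theta\in\RR\setminus\{0\}$. Given $\alpha$, the
variable $X_0$ is Poisson with mean $\mu$, so $\EE(\ee^{\ii\theta Z_{n,0}})=\varphi_n^{N_n}$, where
\[
 \varphi_n:=\EE\bigl(\ee^{-w_n\mu/b_n^2}\bigr),\qquad
 w_n:=b_n^2\Bigl(1+\frac{\ii\theta}{b_n}-\ee^{\ii\theta/b_n}\Bigr)\to\frac{\theta^2}2.
\]
Let $n$ be so large that $\Re w_n\geq\theta^2/4$. Integration by parts shows that
\[
 1-\ee^{-w_nv}=w_n^2\int_0^\infty\ee^{-w_nx}(v\wedge x)\,\dd x,\qquad v\in\RR_+.
\]
We put $v=\mu/b_n^2$ and take expectations. By Fubini's theorem,
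\[
 N_n(1-\varphi_n)=w_n^2\int_0^\infty\ee^{-w_nx}h_n(x)\,\dd x.
\]
Since $v\wedge x\leq(1+x)(v\wedge1)$, the integrand has modulus at most
$\ee^{-\theta^2x/4}(1+x)h_n(1)$, and $h_n(1)$ is bounded by \eqref{hn}. Thus \eqref{hn} and
dominated convergence yield
\[
 N_n(1-\varphi_n)\to\kappa\Bigl(\frac{\theta^2}2\Bigr)^2
   \int_0^\infty\ee^{-\theta^2x/2}x^{-\beta}\,\dd x
 =\kappa\,\Gamma(1-\beta)\Bigl(\frac{\theta^2}2\Bigr)^{1+\beta}
 =K_\beta|\theta|^{2(1+\beta)}.
\]
Hence $\varphi_n^{N_n}\to\exp\{-K_\beta|\theta|^{2(1+\beta)}\}$. By the continuity theorem,
$Z_{n,0}\distr V$ if $\beta<0$, and $Z_{n,0}\distr W$ if $\beta=0$.

It follows that the random line $(Z_{n,0}\,t)_{t\in\RR_+}$ converges in distribution to the
asserted limit. It also follows that $Z_{n,0}/n\to0$ in probability, so the supremum in
\eqref{sup} tends to $0$ in probability for every $T>0$. Slutsky's lemma completes the proof.
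\proofend

\medskip

\noindent{\bf Proof of Proposition \ref{Pro_sharp}.}
Let $\theta>0$, and put
\[
 U_n:=\frac1{nb_n}\sum_{k=1}^n(X_k-\mu),\qquad q_n(\theta):=N_n\EE\bigl(1-\cos(\theta U_n)\bigr).
\]
By assumption, $|\EE(\ee^{\ii\theta U_n})|^{N_n}\to\exp\{-K_\beta\theta^{2(1+\beta)}\}$. Taking
logarithms and using $N_n\to\infty$, we get
\begin{equation}\label{lower}
 q_n(\theta)\geq N_n\bigl(1-|\EE(\ee^{\ii\theta U_n})|\bigr)\to K_\beta\theta^{2(1+\beta)}.
\end{equation}
On the other hand, Lemma \ref{Lem_INAR} gives
\[
 \EE(U_n^2\mid\alpha)=\frac{\mu}{n^2b_n^2}\sum_{k,\ell=1}^n\alpha^{|k-\ell|}
 \leq\frac{\mu}{b_n^2}\Bigl(1\wedge\frac2{n(1-\alpha)}\Bigr).
\]
Conditioning on $\alpha$ and using $1-\cos u\leq2\wedge(u^2/2)$, we obtain
\begin{equation}\label{upper}
 q_n(\theta)\leq N_n\EE\Bigl(\min\Bigl\{2,\ \frac{\theta^2\mu}{2b_n^2},\
   \frac{\theta^2\mu^2}{\lambda nb_n^2}\Bigr\}\Bigr).
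\end{equation}
Below we use Step 1 of the previous proof, except for \eqref{growth}.

(i) If the conclusion fails, then there is $\delta>0$ such that $n\geq\delta b_n^2$ along a
subsequence. Put $v:=\theta\mu/b_n^2$ and $C:=2+(\lambda\delta)^{-1}$. Along the subsequence, the
minimum in \eqref{upper} is at most $2\wedge(v^2/(\lambda\delta))\leq C(v\wedge1)$, and so
\[
 q_n(\theta)\leq C\theta\,h_n(1/\theta)\to C\kappa\,\theta^{1+\beta}.
\]
For large $\theta$ this contradicts \eqref{lower}.

(ii) If the conclusion fails, then there is $\delta\in(0,1)$ such that $n\geq m_n:=N_n^\delta$
along a subsequence. Note that $m_n\leq4b_n^2$. Checking the cases $\mu\leq m_n$ and $\mu>m_n$, we
see that along the subsequence
\[
 \min\Bigl\{4b_n^2,\ \mu,\ \frac{2\mu^2}{\lambda n}\Bigr\}
 \leq\bigl(\mu\wedge(4b_n^2)\bigr)-(\mu\wedge m_n)
   +\Bigl(1+\frac2\lambda\Bigr)\frac{(\mu\wedge m_n)^2}{m_n}.
\]
By \eqref{tail}, $\EE\bigl((\mu\wedge m_n)^2\bigr)=\int_0^{m_n}2y\PP(\mu>y)\,\dd y=\OO(m_n)$.
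Hence \eqref{upper} with $\theta=1$ gives
\[
 q_n(1)\leq\frac{L(4b_n^2)-L(m_n)+\OO(1)}{2\log N_n}\to(1-\delta)K_0,
\]
which again contradicts \eqref{lower}.
\proofend

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Marginal distribution and covariances of stationary INAR(1) processes}\label{App}

The following facts go back to the papers of McKenzie \cite{McK} and Al-Osh and Alzaid
\cite{AloAlz}, which introduced the INAR(1) model.

\begin{Lem}\label{Lem_INAR}
Given $\alpha$, each $X_k$ has a Poisson distribution with mean $\mu$, and
\[
 \EE\bigl((X_k-\mu)(X_\ell-\mu)\mid\alpha\bigr)=\mu\,\alpha^{|k-\ell|},\qquad k,\ell\in\ZZ_+.
\]
\end{Lem}

\noindent{\bf Proof.}
We have $\alpha\mu+\lambda=\mu$. The first claim follows by induction, since for $z\in[0,1]$,
\[
 \EE(z^{X_k}\mid\alpha)=\EE\bigl((1-\alpha+\alpha z)^{X_{k-1}}\mid\alpha\bigr)\,\ee^{\lambda(z-1)}
 =\ee^{(\alpha\mu+\lambda)(z-1)}=\ee^{\mu(z-1)}.
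\]
This also proves the second claim for $k=\ell$. For $k>\ell$, it follows by induction on $k$ from
\[
 \EE(X_k-\mu\mid\alpha,X_0,\ldots,X_{k-1})=\alpha X_{k-1}+\lambda-\mu=\alpha(X_{k-1}-\mu),
\]
on multiplying by $X_\ell-\mu$ and taking conditional expectations given $\alpha$.
\proofend

\end{document}
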